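# CLONE: More Workers Mean Fewer Rounds for Newton-type Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method DONE of Dinh et al. approximates the Newton direction when each of $n$ workers uploads one vector in $\mathbb R^d$ per round. Let $\nu$ be the variance of the local Hessians, $\lambda$ the strong convexity constant, and $\ell$ the logarithm of the inverse accuracy. The best known round complexity in these parameters is $(\nu/\lambda^2)^{1/4}\ell$, for every $n$. We propose CLONE, which builds a preconditioner from clipped random sketches. First, we prove that it computes a Newton direction in
$$O\Big(\ell+\min\Big\{\Big(\frac{\nu}{\lambda^2}\Big)^{1/4}\ell,\ \Big(\frac{\nu d\log d}{n\lambda^2}\Big)^{1/5}\ell^{4/5},\ \Big(\frac{\zeta d\log d}{n\lambda}\Big)^{1/3}\ell^{2/3}\Big\}\Big)$$
rounds, where $\zeta$ is the largest deviation of a local Hessian from the mean. The data need not be i.i.d. Second, we prove global convergence for strongly convex losses with Lipschitz Hessian. Third, we prove a lower bound that matches all three terms up to a factor $(\log d)^{1/3}$, in a class of protocols that contains DONE and CLONE.

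**Index Terms:** Federated learning, Newton-type methods, communication complexity, sketching.

Newton-type methods suit edge networks because they spend local computation to save communication. DONE [1] averages local Richardson iterates and never transmits a Hessian. Its main theorem bounds the error of this average by the variance $\nu$ of the local Hessians, and a linear-quadratic rate is deduced from that bound. The bound is incorrect as stated (Section II-B). Later work gives the valid complexity $O((\nu/\lambda^2)^{1/4}\log(1/\epsilon))$ [7], which is optimal when the dimension is unrestricted [5].

An edge network, however, may have many workers and a model of moderate size. *Can additional workers reduce the number of rounds when the heterogeneity stays fixed?* We show that they can, as soon as $n$ times the known round complexity exceeds order $d\log d$. Our contributions are as follows.

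- We propose CLONE, a CLipped-sketch apprOximate Newton-type mEthod. Its one-round Hessian estimate has *an error that vanishes as $n$ grows*, for any fixed $\nu$ (Theorem 1).
- We obtain *polynomially fewer rounds*, for one Newton direction (Theorem 2) and for the whole optimization (Theorem 3). For example, on quadratics with condition number $\kappa$ and equally smooth workers, $\sqrt\kappa$ improves to $1+(\kappa d/n)^{1/3}$ whenever this is smaller, up to logarithms.
- We prove that *the exponents in Theorem 2 are optimal* for protocols that apply arbitrary functions of the local Hessians (Theorem 4).

## I. Related Work

**Methods that exploit similarity.** DANE [2], DiSCO [3] and GIANT [4] precondition with local curvature. Gradient sliding [6] and Acc-S-DANE [7] attain the lower bound of Arjevani and Shamir [5], in terms of $\zeta$ and $\nu$ respectively. Sokolov et al. [8] give a recent accelerated second-order method. For fixed $\nu$ and $\zeta$, the guarantees in [6]–[8] do not improve with $n$.

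**Sketched and compressed Hessians.** FedNS [10] distributes the Newton sketch [9], while [11], [12] learn Hessians from compressed corrections. Determinantal averaging [13] improves with $n$ but relies on randomly sampled local data.

The closest work is the localized sketching of Srinivasa, Davenport and Romberg [14]. They show that about $d/n$ Gaussian rows per block suffice for incoherent data. With equal blocks their bound is governed by the most coherent block, so it essentially covers the $\zeta$ case of Theorem 1. We replace this maximum by a second moment, which requires clipping.

Clipping samples in an estimated metric is an idea from robust covariance estimation [15], [16]. Balancing the cost of a preconditioner against the number of iterations is also standard; see [17]. Our damped phase adapts Monteiro–Svaiter acceleration [18], with a proximal parameter fixed in advance as in [19].

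**Lower bounds.** The bound in [5] needs a large dimension. The bounds in [20], [21] count the total number of matrix-vector products. We need to bound rounds when the total may be a constant fraction of $d$. We use conditioning by rotation invariance, as in [20], and a mean value property known from random scattering theory [22].

## II. CLONE: Clipped-Sketch Approximate Newton-type Method

### A. Optimization Problem

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where worker $i$ holds $f_i$. The minimizer is $w^*$, and $f^*=f(w^*)$. In one *round*, the aggregator broadcasts one vector and each worker returns one vector. We count only rounds, and arithmetic is exact. Norms are Euclidean or spectral.

**Assumption 1.** Each $f_i$ is convex and twice continuously differentiable. At every $w$, the matrices $A_i=\nabla^2f_i(w)$ and $A=\frac1n\sum_iA_i$ satisfy
$$\lambda I\preceq A\preceq LI,\qquad \Big\|\frac1n\sum_i(A_i-A)^2\Big\|\le\nu,\qquad \max_i\|A_i-A\|\le\zeta. \tag{1}$$

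The middle quantity equals $\|A^2-\frac1n\sum_iA_i^2\|$, the parameter of [1]. The last condition is no restriction, since $\zeta=\sqrt{n\nu}$ is always valid. We take $0<\nu\le\zeta^2$, set $\kappa=L/\lambda$, and treat these constants as known.

### B. Challenges to Averaging Local Directions

Theorem 1 of [1] compares the average of $k$ local Richardson steps with $k$ centralized steps. It asserts that they differ by $O(\nu/k^2)$ for step size $1/k$.

Take $d=1$, $A_1=1$, $A_2=3$, right-hand side $1$ and initial point $0$. The iterate for the coefficient $a$ is $(1-(1-a/k)^k)/a$, which tends to $\psi(a)=(1-e^{-a})/a$. The difference therefore tends to
$$\tfrac12(\psi(1)+\psi(3))-\psi(2)>0.04 .$$
Thus additional local steps do not remove the error. We use no result of [1] below.

### C. Conjugate Gradient Review

**Definition 1.** A vector $x$ is a *$\delta$-approximate solution* of $Ax=b$ if $\|x-A^{-1}b\|\le\delta\|A^{-1}b\|$.

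Let $P\succ0$, and suppose that the ratio of the extreme eigenvalues of $PA$ is at most $1+u$. By the standard Chebyshev bound [23], preconditioned conjugate gradient (PCG) finds a $\delta$-approximate solution in
$$\big\lceil \ell/\log(1+2/\sqrt u)\big\rceil\ \text{ iterations},\qquad \ell=\log(2\sqrt\kappa/\delta). \tag{2}$$
Each iteration multiplies once by $A$, which takes one round, and once by $P$.

### D. The Clipped Sketch

Each worker sends Gaussian vectors whose covariance is proportional to its Hessian. The aggregator adds their outer products and shrinks those that are long in the metric of its current estimate.

**Algorithm 1 (Sketch).** Input: $k$ and $\rho,\theta>0$.

1. In round $j=1,\dots,k$, worker $i$ sends an independent $z_{ij}\sim\mathcal N(0,A_i/(nk))$.
2. The aggregator sets $X_0=\rho I+\sum_{i,j}z_{ij}z_{ij}^\top$ and iterates $X_{t+1}=\Phi(X_t)$, where
$$\Phi(X)=\rho I+\sum_{i,j}\min\Big\{1,\frac{\theta}{z_{ij}^\top X^{-1}z_{ij}}\Big\}z_{ij}z_{ij}^\top .$$
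3. It returns $B=X_{t+1}$ for the first $t$ with $X_{t+1}\succeq X_t/2$.

Throughout, $p\in(0,1/2]$ is a failure probability and $\Lambda=\log(2d/p)$.

**Theorem 1.** *Let $A_i\succeq0$, $H=A+\rho I$ and $\tilde A_i=H^{-1/2}A_iH^{-1/2}$. Put $d_\rho=\operatorname{tr}(H^{-1}A)\le d$ and $\chi=\|\frac1n\sum_i\tilde A_i^2\|$. Let $\eta\in(0,1/2]$, $\theta=\eta^2/(24\Lambda)$ and*
$$k\ge\frac{144\,\chi\,d_\rho\,\Lambda}{n\,\eta^4}.$$
*Then Algorithm 1 terminates, and with probability at least $1-p$,*
$$(1-\eta)H\preceq B\preceq(1+\eta)H .$$
*Moreover, (1) implies*
$$\chi\le1+\min\{\nu/(\lambda+\rho)^2,\ \zeta/(\lambda+\rho)\}. \tag{3}$$

Section V-A gives the proof. We make three remarks.

- Take $k=1$, $\rho=\eta\lambda$ and $n$ large. After one round, $B^{-1}b$ has relative error $O((\chi d\Lambda/n)^{1/4})$ in the $A$-norm. This tends to zero at fixed heterogeneity.
- Clipping matters. If $A_1=\sqrt n\,I$ and all other $A_i=I$, then $\nu\le1$. Yet $\|z_{11}\|^2\approx d/(\sqrt n\,k)$, so the plain sum $X_0$ needs $k$ of order $d/\sqrt n$.
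- For regularized generalized linear models, one can sketch $A_i-\lambda I$ with ridge $\lambda+\rho$. A message is then a random combination of feature vectors and costs as much as a gradient. The factor $d_\rho$ is at most the effective dimension $\operatorname{tr}(I-\lambda A^{-1})$.

## III. Convergence and Complexity Analysis

All our bounds use the function
$$K(t)=\min\Big\{\Big(\frac{\nu}{\lambda^2}\Big)^{1/4},\ \Big(\frac{t\,\nu d}{n\lambda^2}\Big)^{1/5},\ \Big(\frac{t\,\zeta d}{n\lambda}\Big)^{1/3}\Big\}.$$
It is nondecreasing, and $K(at)\le a^{1/3}K(t)$ for $a\ge1$.

### A. Convergence analysis

To find a Newton direction, CLONE runs PCG. The preconditioner is either $B^{-1}$ or the average of the regularized local inverses, whichever gives the better bound.

**Theorem 2.** *Let $A_i\succeq0$ satisfy (1), and let the aggregator know $b$. Let $\delta\le1/2$, $\ell=\log(2\sqrt\kappa/\delta)$ and $K=K(\Lambda/\ell)$. With probability at least $1-p$, a $\delta$-approximate solution of $Ax=b$ is found in*
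$$O\Big(1+\frac{\ell}{\log(1+1/K)}\Big)$$
*rounds. In particular, $O((1+K)\ell)$ rounds suffice.*

Section V-B gives the proof. For non-quadratic losses we add the second assumption of [1].

**Assumption 2.** The Hessian of $f$ is $M$-Lipschitz.

Let $D\ge\|w_0-w^*\|$ be known; for example, $D=\|\nabla f(w_0)\|/\lambda$. Put
$$Q=MD/\lambda,\qquad N=1+Q^{2/7},\qquad \sigma=\lambda N^2 .$$
The notation $\tilde O$ hides powers of logarithms of $d,\kappa,1+Q$ and $1/p$. It hides no dependence on the target accuracy $\epsilon$.

**Algorithm 2 (Damped phase).** Input: $f,\lambda,x_0$. Set $v_0=x_0$ and $t_0=\lceil2N\log(32(1+Q)^2)\rceil$. For $t=0,\dots,t_0-1$:

1. Set $y_t=(Nx_t+v_t)/(N+1)$ and $F=f+\frac\sigma2\|\cdot-y_t\|^2$.
2. For $\tau=\sigma,2\sigma,4\sigma,\dots$, start at $w=y_t$ and take $\lceil5(\tau/\sigma)\log(5\kappa)\rceil$ steps $w\leftarrow w+x$. Here $x$ is a $\frac{\sigma}{10\tau}$-approximate solution of $(\nabla^2F(w)+\tau I)x=-\nabla F(w)$. Stop after the first run that ends with
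$$\|\nabla F(w)\|\le\tfrac\sigma2\|w-y_t\|. \tag{4}$$
3. Set $x_{t+1}=w$ and $v_{t+1}=(Nv_t+w-\nabla f(w)/\lambda)/(N+1)$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $f(x_0)-f^*\le2\lambda D^2$. Algorithm 2 can be implemented so that, with probability at least $1-p$,*
$$f(x_{t_0})-f^*\le\frac{\lambda D^2}{8(1+Q)^2}$$
*and the number of rounds is*
$$T_0=\tilde O\big(\min\{N+K(N),\ 1+\sqrt Q+K(1)\}\big). \tag{5}$$

Section V-C gives the proof. The complete method has three parts.

**Algorithm 3 (CLONE).** Start at $w_0$, and begin each call at the output of the previous one.

1. For $\mu=2^j\lambda$ with $j=\lceil\log_2\kappa\rceil,\dots,0$, run Algorithm 2 on $f_\mu=f+\frac\mu2\|\cdot-w_0\|^2$, with $(\mu,L+\mu)$ in place of $(\lambda,L)$.
2. Run Algorithm 2 on $f$.
3. For $j=0,1,\dots$, take a unit step along a $\delta_j$-approximate Newton direction, where $\delta_j=2^{-2^j}/4$.

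### B. Complexity analysis

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $\ell=\log(4+D/\epsilon)$. From any $w_0$, with probability at least $1-p$, CLONE reaches $\|w-w^*\|\le\epsilon$ in*
$$T=T_0+O\Big(\log\ell+\frac{\ell}{\log\big(1+1/K(\Lambda/\ell)\big)}\Big)$$
*rounds, where $T_0$ satisfies (5).*

Section V-D gives the proof. The theorem has the linear-quadratic form sought in [1], and it does not require small heterogeneity. For fixed $n$, it gives $T=o(\log(1/\epsilon))$ as $\epsilon\to0$. If $n\ge e^{\ell}\zeta d\Lambda/\lambda$, it gives $T=T_0+O(\log\ell)$, which is the doubly logarithmic count of Newton's method.

We next turn to optimality. In each round of a *matrix-function protocol*, the aggregator chooses for each worker finitely many vectors $x_l$ and scalar functions $\varphi_l$. The worker returns the single vector $\sum_l\varphi_l(A_i)x_l$. The choices and the final output may be any measurable functions of $b$, earlier replies and random bits. The downlink is free.

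This class allows any number of local Richardson steps, exact local solves and Gaussian sketches. On linear systems it contains DONE and CLONE, as well as DANE, DiSCO and GIANT with exact local solves.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\delta\le\kappa^{-2}$ and $\ell=\log(2\sqrt\kappa/\delta)$, and suppose that*
$$K_*:=\min\{K(1/\ell),\ \sqrt\kappa,\ d/\ell\}\ge C .$$
*Suppose that a $T$-round matrix-function protocol returns a $\delta$-approximate solution with probability at least $2/3$ whenever (1) holds and all $A_i\succeq\lambda I$. Then $T\ge cK_*\ell$.*

Section V-E gives the proof. Plain conjugate gradient takes $O(\sqrt\kappa\,\ell)$ rounds, and sending all columns takes $d$ rounds. Together with Theorem 2, these bounds match Theorem 4 up to a factor $O((\log d)^{1/3})$.

### C. Comparison with other distributed methods

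**Table I.** Rounds to reach accuracy $\epsilon$, omitting constants and an additive $\ell$.

| Method | Rounds |
|---|---|
| Gradient sliding [6] | $(\zeta/\lambda)^{1/2}\ell$ |
| Acc-S-DANE [7] | $(\nu/\lambda^2)^{1/4}\ell$ |
| Inexact Newton extragradient [8] | $Q^{2/7}+(\zeta/\lambda)^{1/2}\ell$ |
| CLONE | $T_0+\min\big\{(\frac{\nu}{\lambda^2})^{1/4}\ell,\ (\frac{\nu d\Lambda}{n\lambda^2})^{1/5}\ell^{4/5},\ (\frac{\zeta d\Lambda}{n\lambda})^{1/3}\ell^{2/3}\big\}$ |

Write $T_{\rm old}=(\nu/\lambda^2)^{1/4}\ell$. The middle term in the last row equals $T_{\rm old}\,(d\Lambda/(nT_{\rm old}))^{1/5}$. The gain therefore begins at $n\approx d\Lambda/T_{\rm old}$, which can be far below $d$.

The damped phase costs $\tilde O(1+K(1))$ whenever $Q\le K(1)^2$. In that range, non-quadratic losses obey the same bound as quadratic ones, up to logarithms. We do not claim that $T_0$ is optimal for larger $Q$. The methods [6], [7] do not need Assumption 2 and remain preferable when $Q^{2/7}$ exceeds their bounds.

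The saving also has a price. The aggregator must see individual sketch vectors and perform $d\times d$ linear algebra.

## IV. Conclusion

At fixed heterogeneity, additional workers reduce the number of rounds polynomially. CLONE achieves this with one vector per worker per round and converges from any starting point. Its cost per Newton direction is nearly optimal among matrix-function protocols. We leave open the corresponding lower bound for arbitrary message encodings, and the optimal length of the damped phase.

## V. Proofs

Auxiliary symbols are local to each proof. Unnamed constants $c,C,C'$ are absolute.

### A. Proof of Theorem 1

We use the matrix Chernoff inequalities [24]. Let $Y$ be a sum of independent $d\times d$ matrices lying between $0$ and $aI$, with $\mu I\preceq\mathbb EY\preceq I$. Then, for $t\in[0,1]$,
$$\Pr\{\lambda_{\max}(Y)\ge1+t\}\le de^{-t^2/(3a)},\qquad \Pr\{\lambda_{\min}(Y)\le(1-t)\mu\}\le de^{-t^2\mu/(2a)}.$$
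A deterministic positive semidefinite summand is allowed, since it can be split into small pieces.

The map $\Phi$ is monotone in the semidefinite order, and $\Phi(aX)\preceq a\Phi(X)$ for $a\ge1$. Also $\Phi(X)\preceq X_0$ for all $X\succ0$, so $X_t$ is decreasing. Every iteration that does not stop at least halves the determinant. Since $X_t\succeq\rho I$, the algorithm terminates.

Put $\tilde z_{ij}=H^{-1/2}z_{ij}$, with covariance $\Sigma_i=\tilde A_i/(nk)$. We evaluate $\Phi$ at two deterministic matrices, so that its summands are independent.

*The matrix $8H$.* The random summands of $H^{-1/2}\Phi(8H)H^{-1/2}$ have norm at most $8\theta$, and the total mean is at most $I$. Hence, with probability at least $1-p/2$,
$$\Phi(8H)\preceq(1+\eta)H. \tag{6}$$

*The matrix $H/2$.* Let $Y=H^{-1/2}\Phi(H/2)H^{-1/2}$. Its random summands have norm at most $\theta/2$. Since $\min\{1,1/u\}\ge1-u/4$, their weights are at least $1-\|\tilde z_{ij}\|^2/(2\theta)$. A Gaussian vector $z$ with covariance $\Sigma$ satisfies
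$$\mathbb E\|z\|^2zz^\top=(\operatorname{tr}\Sigma)\Sigma+2\Sigma^2\preceq3(\operatorname{tr}\Sigma)\Sigma .$$
The weights are also nonnegative, so
$$\mathbb EY\succeq I-\frac1n\sum_i\omega_i\tilde A_i,\qquad \omega_i=\min\Big\{1,\frac{3\operatorname{tr}\Sigma_i}{2\theta}\Big\}.$$
By Cauchy–Schwarz and $\omega_i^2\le\omega_i$,
$$\Big\|\frac1n\sum_i\omega_i\tilde A_i\Big\|^2\le\frac{\chi}{n}\sum_i\omega_i\le\frac{3\chi d_\rho}{2\theta nk}\le\frac{\eta^2}4 .$$
Apply the lower tail with $\mu=1-\eta/2$ and $t=\eta/2$. With probability at least $1-p/2$,
$$\Phi(H/2)\succeq(1-\eta)H\succeq H/2. \tag{7}$$

*The output.* Assume (6) and (7). Since $X_0\succeq\Phi(H/2)$, induction gives $X_t\succeq\Phi(H/2)\succeq(1-\eta)H$ for all $t$.

Let $\beta$ be the least number with $B\preceq\beta H$. At termination, $X_t\preceq2B\preceq2\beta H$. If $\beta>4$, then
$$B\preceq\Phi(2\beta H)\preceq\tfrac\beta4\Phi(8H)\preceq\tfrac{3\beta}8H,$$
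a contradiction. Thus $X_t\preceq8H$, and (6) gives $B\preceq(1+\eta)H$.

*The bound (3).* Write $E_i=A_i-A$, and let a tilde denote conjugation by $H^{-1/2}$. Then $\frac1n\sum_i\tilde A_i^2=\tilde A^2+\frac1n\sum_i\tilde E_i^2$, whose norm is at most $1+\nu/(\lambda+\rho)^2$. Also $\tilde A_i^2\preceq\|\tilde A_i\|\tilde A_i$ and $\|\tilde A_i\|\le1+\zeta/(\lambda+\rho)$. ∎

### B. Proof of Theorem 2

*The local preconditioner.* Let $\rho=\sqrt\nu$, $H=A+\rho I$, $H_i=A_i+\rho I$ and $P=\frac1n\sum_iH_i^{-1}$. A product with $P$ takes one round. With $E_i=A_i-A$,
$$H_i^{-1}=H^{-1}-H^{-1}E_iH^{-1}+H^{-1}E_iH_i^{-1}E_iH^{-1}.$$
Averaging gives $H^{-1}\preceq P\preceq\big(1+\frac{\nu}{\rho(\lambda+\rho)}\big)H^{-1}$. Since $A\preceq H\preceq(1+\rho/\lambda)A$, (2) applies with $u=2\sqrt\nu/\lambda$.

Put $\phi=d\Lambda/n$. By Theorem 1, a sketch takes $O(1+\phi\chi/\eta^4)$ rounds.

*Case $K>1$.* If $K=(\nu/\lambda^2)^{1/4}$, the local preconditioner has $u=2K^2$, and (2) is $O(K\ell)$.

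Otherwise set $\rho=\lambda K^2$, so that $\rho\le\sqrt\nu\le\zeta$. By (3) and the definition of $K$,
$$\phi\chi\le2\phi\min\{\nu/\rho^2,\zeta/\rho\}\le2K\ell. \tag{8}$$
A sketch with $\eta=1/2$ thus takes $O(K\ell)$ rounds. For $P=B^{-1}$ we may take $1+u=3(1+K^2)$, so (2) is again $O(K\ell)$. This proves the claim because $\log(1+1/K)\le1/K$.

*Case $K\le1$.* We use $\log(1+x^a)\ge a\log(1+x)$ for $a\in(0,1]$. If $\sqrt\nu/\lambda\le K$, the local preconditioner has $u\le2K$, and (2) gives the claim.

Otherwise $\zeta/\lambda\ge\sqrt\nu/\lambda>K\ge K^2$, so $K$ equals the second or third term of its definition.

- In the second case, $\phi\nu/\lambda^2=\ell K^5$, and hence $\phi\le\ell K^3$.
- In the third case, $\phi\zeta/\lambda=\ell K^3$, and hence $\phi\le\ell K^2$.

In both cases (3) gives $\phi\chi\le2\ell K^2$ for every $\rho>0$. Choose $\eta=K^{1/4}/2$ and $\rho=\eta\lambda$. The sketch takes $O(1+K\ell)$ rounds, and $K\le1/\log(1+1/K)$.

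The eigenvalue ratio of $B^{-1}A$ is at most $(1+\eta)^2/(1-\eta)\le1+7\eta$. Since $2/\sqrt{7\eta}\ge K^{-1/8}$, (2) is at most $1+8\ell/\log(1+1/K)$. ∎

### C. Proof of Lemma 1

*Outer loop.* Put $\vartheta=1/N$, $g=\nabla f(x_{t+1})$ and
$$\Psi_t=f(x_t)-f^*+\tfrac\lambda2\|v_t-w^*\|^2 .$$
Then $\Psi_0\le4\lambda D^2$. Squaring (4) gives
$$\langle g,y_t-x_{t+1}\rangle\ge\frac{\|g\|^2}{2\sigma}+\frac{3\sigma}8\|x_{t+1}-y_t\|^2. \tag{9}$$
The point $v_{t+1}$ minimizes the quadratic
$$m(u)=\vartheta\langle g,u-x_{t+1}\rangle+\tfrac{\vartheta\lambda}2\|u-x_{t+1}\|^2+\tfrac\lambda2\|u-v_t\|^2,$$
so $m(w^*)=m(v_{t+1})+\frac{\lambda(1+\vartheta)}2\|v_{t+1}-w^*\|^2$.

Dropping the middle term shows that $m(v_{t+1})\ge\vartheta\langle g,v_t-x_{t+1}\rangle-\|g\|^2/(2\sigma)$. Strong convexity gives $m(w^*)\le\vartheta(f^*-f(x_{t+1}))+\frac\lambda2\|v_t-w^*\|^2$. Combining these with $f(x_{t+1})-f(x_t)\le\langle g,x_{t+1}-x_t\rangle$ and (9) yields
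$$(1+\vartheta)\Psi_{t+1}-\Psi_t\le\frac{\|g\|^2}{2\sigma}-(1+\vartheta)\langle g,y_t-x_{t+1}\rangle\le-\frac{3\sigma}8\|x_{t+1}-y_t\|^2 .$$
Thus $\Psi_{t_0}\le4\lambda D^2e^{-t_0/(2N)}$, which is the stated accuracy.

Let $u_t$ minimize $F$ at iteration $t$, and put $R_t=\|y_t-u_t\|$. By (4) and strong convexity, $R_t\le\frac32\|x_{t+1}-y_t\|$. Summing the last display gives
$$\sum_tR_t^2\le24D^2/N^2. \tag{10}$$

*Inner loop.* Consider a run with $\tau\ge MR_t$, and put $\alpha=\sigma/\tau\le1$. Suppose that $a=\|w-u_t\|\le R_t$. We may assume $a>0$.

Let $\hat w$ be the result of an exact step. Let $\bar w$ solve $\nabla F(\bar w)+\tau(\bar w-w)=0$, and put $s=\|\bar w-w\|$. Assumption 2 gives
$$\|\hat w-\bar w\|\le\frac{Ms^2}{2(\sigma+\tau)}\le\frac{s^2}{2a\sqrt{1+2\alpha}} .$$
Strong convexity gives $\langle w-\bar w,\bar w-u_t\rangle\ge\alpha\|\bar w-u_t\|^2$, and hence
$$\sqrt{1+2\alpha}\,\|\bar w-u_t\|\le\sqrt{a^2-s^2}\le a-\frac{s^2}{2a}.$$
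Therefore $\|\hat w-u_t\|\le a/\sqrt{1+2\alpha}\le(1-0.4\alpha)a$. The exact step has length at most $2a$, so inexactness adds at most $0.2\alpha a$.

By induction, the run ends with $a\le R_t/(5\kappa)\le\sigma R_t/(2L+3\sigma)$. Then $(L+\sigma)a\le\frac\sigma2(R_t-a)$, which implies (4).

Iteration $t$ thus solves $O((1+MR_t/\sigma)\log(5\kappa))$ systems. By (10) and $Q\le N^{7/2}$,
$$\sum_tMR_t/\sigma\le5Q\sqrt{t_0}/N^3\le5\sqrt{Nt_0}.$$
There are $\tilde O(N)$ systems and gradient evaluations in total. Each system has $\ell=\tilde O(1)$, since $\tau/\sigma\le1+10Q$.

*Fresh sketches.* Apply Theorem 2 to each system, dividing $p$ by the above bound on their number. The shift preserves $\nu$ and $\zeta$ and raises the smallest eigenvalue to at least $\lambda N^2$. Replacing $\lambda$ by $\lambda N^2$ turns $K(1)$ into $K(N)/N$. The total is $\tilde O(N+K(N))$ rounds.

*A single sketch.* If $K(1)=(\nu/\lambda^2)^{1/4}$, then $K(N)=K(1)$. The second bound in (5) then follows from the first, because $N\le2+\sqrt Q$.

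Otherwise sketch once at $x_0$, with $\eta=1/2$ and $\rho=\lambda(32Q+K(1)^2)$. As in (8), this takes $\tilde O(1+K(1))$ rounds.

The bound on $\Psi_t$ gives $\|y_t-x_0\|\le6D$, and (10) gives $R_t\le5D$. Runs with $\tau\ge MR_t$ therefore stay within $16D$ of $x_0$, where $\|\nabla^2f(w)-\nabla^2f(x_0)\|\le\rho/2$. There, preconditioning with $(B+(\sigma+\tau)I)^{-1}$ gives eigenvalue ratio $O(1+\rho/\sigma)$.

Use the corresponding number (2) of iterations in every run. Inaccurate solves in runs with smaller $\tau$ are harmless, because (4) is tested exactly. The total is
$$\tilde O\big(K(1)+N\sqrt{1+\rho/\sigma}\big)=\tilde O\big(1+\sqrt Q+K(1)\big).\qquad∎$$

### D. Proof of Theorem 3

Each call in part 1 starts at a point with $f_\mu\le f^*+2\mu D^2$. For the first call this follows from $\mu\ge L$. Since $\min f_\mu\ge f^*$, Lemma 1 applies, and the output satisfies
$$f_\mu\le\min f_\mu+\mu D^2/2\le f^*+\mu D^2 .$$
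This is the required condition for $\mu/2$. After the last call it also gives the hypothesis of Lemma 1 for $f$.

The bound (5) does not increase when $\lambda$ is replaced by $\mu\ge\lambda$. Hence parts 1 and 2 together satisfy (5). They end within $r/2$ of $w^*$, where $r=D/(1+Q)$ and $Mr\le\lambda$.

Let $a_j$ be the distance to $w^*$ in part 3. We claim that $a_j\le r2^{-2^j}$. An exact Newton step leaves error at most $Ma_j^2/(2\lambda)\le a_j^2/(2r)$, and so it has length at most $2a_j$. Thus
$$a_{j+1}\le\frac{a_j^2}{2r}+2\delta_ja_j\le r2^{-2^{j+1}}.$$
Only steps with $2^j\le\ell/\log2$ are needed, and there are $O(\log\ell)$ of them.

The steps with $2^j\le\log\kappa$ cost $\tilde O(1+K(1))$ rounds in total, which we absorb in $T_0$. We share the failure probability $p/2$ among these steps and the calls in parts 1 and 2.

Number the other steps $i=0,1,\dots$ backwards from the last. For step $i$, it suffices to apply Theorem 2 with $\ell_i=6\cdot2^{-i}\ell$ and failure probability $p2^{-i-2}$. Its value of $K$ is then at most $b_iK(\Lambda/\ell)$, where $b_i=((i+3)2^i)^{1/3}$. Since $\log(1+x/b)\ge b^{-1}\log(1+x)$ for $b\ge1$, the step costs
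$$O\Big(1+\frac{b_i2^{-i}\ell}{\log(1+1/K(\Lambda/\ell))}\Big)$$
rounds. The series $\sum_ib_i2^{-i}$ converges, which proves the theorem. ∎

### E. Proof of Theorem 4

We use the Poincaré inequality for a Haar unitary matrix $W$ of size $h$:
$$\operatorname{Var}g(W)\le\frac Ch\,\mathbb E\|\nabla g(W)\|^2. \tag{11}$$
Here $g$ is smooth and the gradient is taken in the Frobenius metric. This follows from the logarithmic Sobolev inequality in [25].

*Step 1: the instance.* Let $q=c_0K_*$ for a small constant $c_0$. By the hypothesis on $K_*$, we may assume that $q$ exceeds any fixed constant. Put
$$s=1-\frac1q,\quad a=s^{1/2}+s^{-1/2},\quad \gamma=\frac\lambda{a-2}\le4\lambda q^2,\quad h=\Big\lfloor\frac d4\Big\rfloor,\quad m=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac h{q\ell}\Big\rfloor\Big\}.$$
Then $m\ge1$ and $n/m\le C\max\{1,nq\ell/d\}$.

Identify $4h$ real coordinates with pairs $(x,v)\in\mathbb C^h\times\mathbb C^h$, and let $U$ be Haar unitary. Let $G$ and $G_U$ be the matrices of the quadratic forms $\|x-v\|^2$ and $\|x-Uv\|^2$ on $\mathbb R^d$. Both have spectrum $\{0,2\}$. Define
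$$A_i=\lambda I+\frac{\gamma n}{m}G_U\quad(i\le m),\qquad A_i=\lambda I+\frac{\gamma n}{n-m}G\quad(i>m).$$
Then $A=\lambda I+\gamma(G+G_U)$ has norm at most $17\lambda q^2$. The variance in (1) is at most $8\gamma^2n/m$, and the largest deviation is at most $2\gamma n/m$. Moreover,
$$8\gamma^2\frac nm\le C\lambda^2\max\Big\{q^4,\frac{q^5n\ell}d\Big\},\qquad 2\gamma\frac nm\le C\lambda\max\Big\{q^2,\frac{q^3n\ell}d\Big\}.$$
Since $\sqrt\nu\le\zeta$, (1) holds when $c_0$ is small enough.

Take $b=(\gamma e_1/(as),0)$. The solution $(x,v)$ satisfies $av=(I+U^*)x$ and $(I-sU)(I-sU^*)x=e_1$. Hence $\|v\|\le\|x\|\le q^2$, and
$$y:=(I-sU)^{-1}e_1=(1+s)x-sav .$$
A $\delta$-approximate solution therefore yields $\hat y$ with
$$\|\hat y-y\|\le4\delta q^2. \tag{12}$$

*Step 2: what the protocol learns.* Fix the random bits so that the success probability over $U$ is at least $2/3$. We may assume $T\le c_1q\ell$ for a small constant $c_1$, since otherwise we are done.

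Replies of workers $i>m$ carry no new information. For $i\le m$, each $\varphi(A_i)$ is a known combination of $I$ and $G_U$. A reply is thus determined by one product with $U$ and one with $U^*$. We reveal these products in $2T$ steps. Each step consists of at most $m$ products, all with $U$ or all with $U^*$.

After $t$ steps, $U$ is known on a subspace $\mathcal K_t$ of dimension at most $mt\le2c_1h\le h/2$. Let $P_t$ and $P_t'$ project onto $\mathcal K_t^\perp$ and $(U\mathcal K_t)^\perp$. Write $U=U_t+W$ with $W=UP_t$.

The matrix $U_t$ is known. By induction and invariance of Haar measure, $W$ is conditionally a Haar isometry between these two complements. We write $\mathbb E_t$ for the conditional expectation.

*Step 3: martingales.* Put $R_t=(I-sU_t)^{-1}$, $y_t=R_te_1$ and $r_t=P_ty_t$, so that $\|r_0\|=1$.

The function $z\mapsto(I-s(U_t+zW))^{-1}$ is holomorphic on the closed unit disk. For $|z|=1$, the matrix $zW$ has the same conditional law as $W$. The mean value property gives $\mathbb E_t(I-sU)^{-1}=R_t$. Hence $R_t$ is a martingale, and so is
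$$S_t=R_t+R_t^*-I=R_t^*(I-s^2U_t^*U_t)R_t=R_t(I-s^2U_tU_t^*)R_t^* .$$
This has three consequences.

First, $\tau_t=\operatorname{tr}S_t/h$ is a nonnegative martingale with mean $1$, and $\|R_tP_t'\|_F^2\le h\tau_t$.

Second, $\Gamma=P_tR_tP_t'$ is a contraction. Indeed, $P_t'R_t=P_t'$, so $\Gamma^*\Gamma\preceq P_t'S_tP_t'=P_t'$.

Third, $e_1^*S_te_1=(1-s^2)\|y_t\|^2+s^2\|r_t\|^2$ is a martingale. Since $y_t$ is one too,
$$\mathbb E_t\|r_{t+1}\|^2=\|r_t\|^2-(s^{-2}-1)\,\mathbb E_t\|y_{t+1}-y_t\|^2. \tag{13}$$

*Step 4: one step.* The increment $Z=U_{t+1}-U_t$ equals $WVV^*$ or $VV^*W$. Here $V$ is known at time $t$ and has at most $m$ orthonormal columns. We have $y_{t+1}=y_t+sR_tZy_{t+1}$ and $P_{t+1}=P_t-Z^*Z$. With $J=(I-s\Gamma Z)^{-1}$, it follows that $P_ty_{t+1}=Jr_t$, and
$$y_{t+1}-y_t=sR_tP_t'\,ZJr_t,\qquad \|r_{t+1}\|^2=\|Jr_t\|^2-\|ZJr_t\|^2. \tag{14}$$

We first bound $J$. According to the form of $Z$, the norm $\|Z\Gamma Z\|$ is at most $\|V^*\Gamma WV\|$ or $\|V^*W\Gamma V\|$. For fixed $u,u'$ of norm at most $1$, the event $|u^*Wu'|>1/4$ has conditional probability at most $(15/16)^{h/2-1}$. A union bound over two $1/4$-nets gives
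$$\Pr\nolimits_t\{\|Z\Gamma Z\|>1/2\}\le9^{4m}(15/16)^{h/2-1}\le e^{-ch},$$
because $m\le h/q$ and $q$ is large. Outside this event $\|J\|\le4$, and always $\|J\|\le q\le h$. Hence $\mathbb E_t(1+\|J\|)^6\le C$.

The differential of $J$ is $sJ\Gamma(\mathrm dZ)J$. For fixed $u$, the function $u^*ZJr_t$ of $W$ therefore has gradient at most $C(1+\|J\|)^2\|u\|\|r_t\|$. Its mean is zero, again by the mean value property. Likewise, $\|r_{t+1}\|^2$ has gradient at most $C(1+\|J\|)^3\|r_t\|^2$.

Apply (11) to each coordinate of the first expression in (14), and to the second expression. This gives
$$\mathbb E_t\|y_{t+1}-y_t\|^2\le C\tau_t\|r_t\|^2,\qquad \operatorname{Var}_t\|r_{t+1}\|^2\le C\|r_t\|^4/h .$$
By (13), we can write $\|r_{t+1}\|^2=(1-\beta_t+\xi_t)\|r_t\|^2$, where
$$0\le\beta_t\le C\tau_t/q,\qquad \mathbb E_t\xi_t=0,\qquad \mathbb E_t\xi_t^2\le C/h .$$
If $r_t=0$, we set $\beta_t=\xi_t=0$.

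*Step 5: all steps.* Since $2T\le2c_1h$, we have $\mathbb E\sum_t\xi_t^2\le2Cc_1$. Take $c_1$ small. By the inequalities of Doob, Markov and Chebyshev, with probability at least $0.9$,
$$\max_t\tau_t\le100,\qquad \sum_t\xi_t^2\le\frac1{16},\qquad \Big|\sum_t\xi_t\Big|\le1 .$$
On this event $\beta_t\le1/4$ and $|\xi_t|\le1/4$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$\|r_{2T}\|\ge\exp\Big(-1-\sum_t\beta_t\Big)\ge e^{-1-C'T/q}. \tag{15}$$

*Step 6: the final error.* Let $t=2T$ and $y^\pm=(I-s(U_t\pm W))^{-1}e_1$. Subtracting and adding the two defining equations gives
$$(I-sU_t)(y^+-y^-)=sW(y^++y^-),\qquad P_t(y^++y^-)=2r_t+s\Gamma W(y^+-y^-).$$
Hence $2\|r_t\|\le(2/s+1)\|y^+-y^-\|\le4\|y^+-y^-\|$.

Conditionally, $W$ and $-W$ have the same law, while $\hat y$ is fixed. So $\|\hat y-y\|\ge\|r_t\|/4$ with conditional probability at least $1/2$. This event and (15) hold together with probability at least $0.45$, so they meet the success event. By (12),
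$$e^{-1-C'T/q}\le16\delta q^2\le16c_0^2\sqrt\delta ,$$
where we used $q^2\le c_0^2\kappa\le c_0^2\delta^{-1/2}$.

For small $c_0$, this gives $T\ge q\log(1/\delta)/(2C')$. Finally $\ell\le2\log(1/\delta)$, so $T\ge cK_*\ell$. ∎

## References

[1] C. T. Dinh, N. H. Tran, T. D. Nguyen, W. Bao, A. Rezaei Balef, B. B. Zhou and A. Y. Zomaya, "DONE: Distributed approximate Newton-type method for federated edge learning," arXiv:2012.05625.

[2] O. Shamir, N. Srebro and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," ICML, 2014.

[3] Y. Zhang and L. Xiao, "DiSCO: Distributed optimization for self-concordant empirical loss," ICML, 2015.

[4] S. Wang, F. Roosta, P. Xu and M. W. Mahoney, "GIANT: Globally improved approximate Newton method for distributed optimization," NeurIPS, 2018.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

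[6] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari, "Optimal gradient sliding and its application to distributed optimization under similarity," NeurIPS, 2022.

[7] X. Jiang, A. Rodomanov and S. U. Stich, "Stabilized proximal-point methods for federated optimization," NeurIPS, 2024.

[8] Y. A. Sokolov et al., "Application of optimal inexact second-order acceleration to distributed stochastic optimization under statistical similarity," arXiv:2609.21878.

[9] M. Pilanci and M. J. Wainwright, "Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence," SIAM J. Optim., 2017.

[10] J. Li et al., "FedNS: A fast sketching Newton-type algorithm for federated learning," arXiv:2401.02734.

[11] M. Safaryan, R. Islamov, X. Qian and P. Richtárik, "FedNL: Making Newton-type methods applicable to federated learning," ICML, 2022.

[12] E. H. Bergou, I. Kissami, A. Takeda and P. Richtárik, "Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate," arXiv:2612.38597.

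[13] M. Dereziński and M. W. Mahoney, "Distributed estimation of the inverse Hessian by determinantal averaging," NeurIPS, 2019.

[14] R. S. Srinivasa, M. A. Davenport and J. Romberg, "Localized sketching for matrix multiplication and ridge regression," arXiv:2003.09097.

[15] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," Ann. Statist., 1976.

[16] D. Ostrovskii and A. Rudi, "Affine invariant covariance estimation for heavy-tailed distributions," COLT, 2019.

[17] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218.

[18] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," SIAM J. Optim., 2013.

[19] D. Kovalev and A. Gasnikov, "The first optimal acceleration of high-order methods in smooth convex optimization," NeurIPS, 2022.

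[20] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," COLT, 2020.

[21] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[22] P. A. Mello, P. Pereyra and T. H. Seligman, "Information theory and statistical nuclear reactions I," Ann. Physics, 1985.

[23] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, 2003.

[24] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

[25] E. S. Meckes and M. W. Meckes, "Spectral measures of powers of random matrices," Electron. Commun. Probab., vol. 18, no. 78, 2013.
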